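# Optimal History-dependent Dynamics in Diluted Hebbian Networks, Beyond Two Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Hebbian networks with $N$ neurons, about $K$ random synapses per neuron and $m$ random memories, as $N\to\infty$ with $K/N$ and $m/K$ fixed. Meilijson and Ruppin computed the performance of two history-dependent iterations under a normality assumption. We prove their formula, extend it to any fixed number $T$ of iterations, and optimize it. An explicit recursion gives the best performance attainable, at every connectivity and every $T$, by neurons that observe only their own history and may emit finitely many signals per iteration. This optimum does not depend on synaptic symmetry. One signal per iteration attains it if $T\le2$ or if the network is fully connected. Its limit for large $T$ can be approached with 0–1 signals at arbitrarily low activity. At partial connectivity and vanishing load, three iterations reach the best possible error exponent, and two do not.

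## 1 Introduction

An attractor neural network retrieves a stored pattern from a distorted cue through repeated exchanges of signals. In the Hopfield model a neuron reacts only to its latest input. Meilijson and Ruppin [1] treated the neuron instead as a Bayesian observer of all its inputs. Their main result, formulas (32) and (34) of [1], is that two such iterations perform like a single iteration at an explicit, smaller load. It rests on an unproved assumption of joint normality and stops at the second iteration. We ask how well history-dependent dynamics can perform in any given number of iterations.

The model is as follows. The random memories $\xi^1,\dots,\xi^m$ and the true memory $\xi$ have independent, equally likely $\pm1$ entries. The weights are $W^*_{ij}=\xi_i\xi_j+W_{ij}$, where $W_{ij}=\sum_{\mu\le m}\xi_i^\mu\xi_j^\mu$ for $i\ne j$ and $W_{ii}=0$. Independently of everything else, the cue $X_i$ agrees with $\xi_i$ with probability $(1+\epsilon)/2$, where $0<\epsilon<1$.

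Let $I_{ij}$ indicate a synapse from $j$ to $i$, with $I_{ii}=0$. The pairs $(I_{ij},I_{ji})$, $i<j$, are drawn independently. Each synapse is present with probability $c=K/N\in(0,1]$, and both are present with probability $cr$. The parameter $r$ is the *reflexivity*. We fix $\epsilon,c,r$ and let $N\to\infty$ with $m/K\to\alpha\in(0,\infty)$.

A *dynamics* with $T$ iterations is a finite list of signals, the $k$-th being sent in iteration $t(k)\le T$, with $t(k)$ nondecreasing. Signals and fields are

$$u_i^k=h_k\big(X_i,\omega_i,(f_i^l)_{t(l)<t(k)}\big),\qquad f_i^k=\frac1K\sum_jW^*_{ij}I_{ij}u_j^k. \tag{1}$$

Here the $\omega_i$ are independent private random variables, uniform on a finite-dimensional unit cube. A silent neuron has signal $0$. After iteration $T$ a further rule turns each neuron's history into a decision $\pm1$. The *similarity* is the fraction of correct decisions.

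All rules may depend on $\epsilon,\alpha,c,r$, but not on $N$. We assume throughout that they are Borel, grow at most linearly, and are continuous almost everywhere under the limiting law of their arguments. (This law exists by induction, as Theorem 1 shows.) All Lipschitz rules qualify, as do the random, censored and hybrid rules of [1]. A dynamics is *single-channel* if it has one signal per iteration.

We prove that the best decision rule for a given dynamics has limiting similarity $q(\gamma_T)$, for an explicit signal-to-noise ratio $\gamma_T$ (Theorem 1). Here

$$q(\gamma)=\frac{1+\epsilon}2\,\Phi\Big(\sqrt\gamma+\frac\theta{\sqrt\gamma}\Big)+\frac{1-\epsilon}2\,\Phi\Big(\sqrt\gamma-\frac\theta{\sqrt\gamma}\Big),\qquad\theta=\operatorname{artanh}\epsilon, \tag{2}$$

with $\Phi$ the standard normal distribution function and $q(0)=(1+\epsilon)/2$. This increasing function is $Q(\epsilon,\epsilon^2/\gamma)$ in the notation of [1].

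Our main result, Theorem 2, gives the maximum $\Gamma_T$ of $\gamma_T$ over all dynamics. It is attained with $t$ signals in iteration $t$. Theorem 3 reduces the single-channel problem to the choice of $T^2$ real coefficients. Theorem 4 shows that 0–1 signals and low activity cost nothing when the number of iterations is unrestricted.

Earlier work follows two lines. The first concerns the network itself. Meilijson and Ruppin [2] found that the best second-iteration signal is a slanted sigmoid. For prescribed dynamics, the non-rigorous generating functional method describes any number of iterations [3, 4], and treats dilution as additional Gaussian noise [5, 6]. Equations (7)–(8) below have the form which that method predicts; for $c=1$ see also [7]. These works do not optimize over all dynamics beyond two iterations.

The second line concerns optimal iterative estimation. Celentano, Montanari and Wu [8] and Montanari and Wu [9] found the best error after $T$ multiplications by a matrix with independent noise entries. Hebbian crosstalk is not of this kind. The closest result is that of Dudeja, Liu and Ma [10], for symmetric, rotationally invariant noise. One iteration there may apply an arbitrary function of the matrix, which can take unboundedly many synaptic transmissions. Here every round of transmission is counted, and the matrix is not rotationally invariant and need not be symmetric.

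We borrow from [10, 11] the device of splitting off the part of an estimate that is uncorrelated with the noise. Our long-run equation (17) is the fixed-point equation of [10] for the relevant spectral law. The new step is the exact accounting of time: the orthogonal polynomial of degree $k$ can act only on an estimate that is $k$ iterations old.

Section 2 treats the inference of a single neuron. Section 3 evaluates a given dynamics, and section 4 optimizes over dynamics. Section 5 deals with signalling and activation, and section 6 with specific cases. The passage to the limit is proved in the Appendix.

## 2 Single-neuron inference: the Bayesian approach

Consider the probability space generated by a copy $(\xi,X,\omega)$ of $(\xi_i,X_i,\omega_i)$ and an independent infinite sequence of independent standard normal variables. Let $H$ be its real $L^2$ space, $\mathcal G$ the closed linear span of the normal variables, and $\mathcal N=\mathcal G^\perp$. Note that $\xi\in\mathcal N$. For a standard normal $z\in\mathcal G$, define

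$$v(\gamma)=E\operatorname{sech}^2(\theta X+\gamma\xi+\sqrt\gamma z),\qquad s(\gamma)=\frac1{v(\gamma)}-1-\gamma. \tag{3}$$

The following facts are essentially known. Part (iii) is the divergence-free estimator of [10, 11].

**Lemma 1**

Let $y_k=b_k\xi+z_k$ be finitely many observations, where the $z_k\in\mathcal G$ have covariance matrix $\Sigma$, and suppose that $b=\Sigma\beta$. Put $\gamma=b^\top\beta$, $L=\beta^\top y$ and $g=\theta X+L$. Let $\mathcal F$ be generated by $(X,\omega,y)$.

(i) $E(\xi|\mathcal F)=\tanh g$, with mean square error $v(\gamma)$. The best decision is $\operatorname{Sgn}g$, and it is correct with probability $q(\gamma)$.

(ii) The projection on $\mathcal G$ of any $u\in L^2(\mathcal F)$ has the form $\sum D_lz_l$. Consequently $u-\sum D_ly_l\in\mathcal N\cap L^2(\mathcal F)$.

(iii) The projection $e$ of $\xi$ on $\mathcal N\cap L^2(\mathcal F)$ satisfies

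$$e=\frac{\tanh g-v(\gamma)L}{1-\gamma v(\gamma)},\qquad\|e\|^2=\frac{s(\gamma)}{1+s(\gamma)}. \tag{4}$$

(iv) The function $s$ is continuous and nondecreasing, with $s(0)=\epsilon^2/(1-\epsilon^2)$. The function $v$ is strictly decreasing, and $v(\gamma)\le\sqrt{1-\epsilon^2}\exp(-\gamma/2)$.

**Proof:**

(i) The likelihood ratio of $\xi=1$ to $\xi=-1$ based on $y$ is $\exp(2L)$, and $L-\gamma\xi$ is normal with variance $\gamma$. Apply Bayes' formula.

(ii) An element of $\mathcal G$ orthogonal to all the $z_l$ is independent of $\mathcal F$.

(iii) Write $v=v(\gamma)$. The estimator $L/(1+\gamma)$ shows that $v\le1/(1+\gamma)$, so $\gamma v<1$. By Gaussian integration by parts, the projection of $\tanh g$ on $\mathcal G$ is $v(L-\gamma\xi)$. Thus $\tanh g-vL\in\mathcal N$. For $n\in\mathcal N\cap L^2(\mathcal F)$ we have
$$\langle n,\tanh g-vL\rangle=(1-\gamma v)\langle n,\xi\rangle.$$
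This identifies $e$, and $\|e\|^2=\langle e,\xi\rangle=(1-v-\gamma v)/(1-\gamma v)$.

(iv) An additional observation with independent noise raises $\gamma$ by any desired amount and enlarges the subspace in (iii). Hence $s$ is nondecreasing and $1/v=1+\gamma+s$ is strictly increasing. Continuity and the value $s(0)$ follow from (3). Finally,
$$v\le E\operatorname{sech}g=E\exp(-\xi g)=\sqrt{1-\epsilon^2}\exp(-\gamma/2).\qquad\square$$

As in [1], we call $g$ the *generalized field*. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$\gamma=\max_x\frac{(x^\top b)^2}{x^\top\Sigma x}. \tag{5}$$

## 3 The performance of history-dependent dynamics

Split $\mathcal G$ into two orthogonal infinite-dimensional subspaces, and fix linear isometries $\ell_1,\ell_2$ of $H$ onto them. Then $\ell_i^*\ell_j=\delta_{ij}\mathrm{Id}$ and $\mathcal N=\ker\ell_1^*\cap\ker\ell_2^*$.

Put $\kappa=\sqrt{c\alpha}$ and $\sigma=\sqrt{(1-c)\alpha}$. Let $\rho=(r-c)/(1-c)$ be the correlation of $I_{ij}$ and $I_{ji}$, with $\rho=1$ if $c=1$. Define bounded operators on $H$ by $Su=\langle\xi,u\rangle\xi$ and

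$$Z=\ell_1(\kappa+\ell_1^*)+\sigma\ell_2,\qquad M_\rho=Z+\kappa\ell_1^*+\rho\sigma\ell_2^*,\qquad F_\rho=S+M_\rho. \tag{6}$$

The next lemma, proved in the Appendix, says that $F_\rho$ plays the role of the synaptic matrix.

**Lemma 2**

Given a dynamics, define elements of $H$ by $u_k=h_k(X,\omega,(f_l)_{t(l)<t(k)})$ and $f_k=F_\rho u_k$. The empirical law of $(\xi_i,X_i,\omega_i,(f_i^k)_k)$, $i\le N$, converges weakly, in probability, to the law of $(\xi,X,\omega,(f_k)_k)$.

**Theorem 1**

(i) For every dynamics, the limiting fields satisfy

$$f=b\,\xi+z+Bu, \tag{7}$$

where $z$ is a centered normal vector, independent of $(\xi,X,\omega)$, with covariance $\Sigma$. Here $b_k=E\xi u_k$ and

$$\begin{aligned}\Sigma&=c\alpha(\mathrm{Id}-D)^{-1}C(\mathrm{Id}-D)^{-\top}+(1-c)\alpha C,\\ B&=c\alpha D(\mathrm{Id}-D)^{-1}+(r-c)\alpha D.\end{aligned} \tag{8}$$

In these formulas $C_{kl}=Eu_ku_l$. Row $k$ of $D$ consists of linear regression coefficients of $u_k$ on the $z_l$ with $t(l)<t(k)$, and is zero elsewhere. These relations determine the limiting law recursively.

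(ii) The observations $y_k=f_k-(Bu)_k$, $t(k)\le t$, satisfy the assumptions of Lemma 1. Let $\gamma_t$ and $g_t$ be their signal-to-noise ratio and generalized field. The similarity of the decision $\operatorname{Sgn}g_T$ tends in probability to $q(\gamma_T)$, and no decision rule has a larger limit.

(iii) For any other feasible reflexivity there is a dynamics with the same limiting signals and the same $\gamma_1,\dots,\gamma_T$.

**Proof:**

(i) Put $w_k=u_k+\kappa^{-1}\ell_1^*u_k$ and $z_k=Zu_k=\kappa\ell_1w_k+\sigma\ell_2u_k$. Suppose inductively that $u_k$ is a function of $(\xi,X,\omega)$ and the $z_l$ with $t(l)<t(k)$. As in Lemma 1(ii), its projection on $\mathcal G$ is $\sum_lD_{kl}z_l$. Hence

$$\ell_1^*u_k=\kappa\sum_lD_{kl}w_l,\qquad\ell_2^*u_k=\sigma\sum_lD_{kl}u_l. \tag{9}$$

Thus $w=(\mathrm{Id}-D)^{-1}u$, which gives $\Sigma$. Moreover, $f=b\xi+z+\kappa^2Dw+\rho\sigma^2Du$. This gives $B$ and continues the induction.

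(ii) Suppose that $\sum x_kz_k=0$, and put $\bar u=\sum x_ku_k$. The component in the range of $\ell_1$ gives $(\kappa+\ell_1^*)\bar u=0$. By (9), $\ell_1^*$ is nilpotent on the span of the signals. So $\bar u=0$ and $x^\top b=0$. Therefore $b$ is in the range of $\Sigma$.

The difference $f_k-y_k$ is a combination of earlier signals. By induction, together with $(X,\omega)$, the $f_k$ and the $y_k$ with $t(k)\le t$ generate the same $\sigma$-field $\mathcal F_t$. Since $g_T\ne0$ almost surely, Lemmas 1(i) and 2 give the claim.

(iii) Under reflexivity $\tilde r$ the same signals produce the fields $f+(\tilde r-r)\alpha Du$. The neuron subtracts the last term, which it knows, and applies its old rules. This preserves linear growth and almost everywhere continuity. $\square$

For the dynamics of [1], and in the notation used there, $\alpha C_{11}=\alpha_1$, $\alpha C_{22}=\alpha_2$, $C_{12}=\bar\Psi_-/\bar\Psi_a$ and $D_{21}=\bar\Psi'/(\sqrt{\alpha_1}\bar\Psi_a)$. Then $\Sigma_{12}/\Sigma_{11}$ and $\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}$ are the parameters $a$ and $\tau^2$ of [1], and $\gamma_2=\epsilon^2/\alpha^*$.

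Since $\Sigma\succeq\sigma^2C\succeq\sigma^2bb^\top$, expression (5) also yields a ceiling for all dynamics:

$$\gamma_T\le\frac1{(1-c)\alpha}\qquad(c<1). \tag{10}$$

From now on $L_t$ and $e_t$ denote the variables of Lemma 1 for $\mathcal F_t$, and $\mathcal N_t=\mathcal N\cap L^2(\mathcal F_t)$. In particular $\gamma_0=0$ and $e_0=\epsilon X$. By Theorem 1(iii) we may take $r=1$ in proofs. We write $M=M_1$ and $F=F_1$; both are self-adjoint.

## 4 Multiple-iterations optimization

Let $\nu_0$ be the compactly supported law with free cumulants $0,\alpha,c\alpha,c\alpha,\dots$. It is the free convolution of a centered Marchenko–Pastur law and a semicircle law of variance $\sigma^2$. Its Cauchy transform $G(x)=\int(x-y)^{-1}\nu_0(dy)$ solves

$$x=\frac1G+(1-c)\alpha G+\frac{c\alpha G}{1-G}. \tag{11}$$

Let $\nu_1$ be the law with Cauchy transform $G/(1-G)$, and let $p_0=1,p_1,p_2,\dots$ be the orthonormal polynomials of $\nu_0$. For $1\le k,l\le T$ put
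$$d_k=\int p_k\,d\nu_1,\qquad V_{kl}=\int p_kp_l\,d\nu_1-d_kd_l.$$
For positive arguments define

$$\begin{aligned}\Lambda_T(s_{T-1},\dots,s_0)&=d^\top\Big(V+\operatorname{diag}\big(s_{T-1}^{-1},\dots,s_0^{-1}\big)\Big)^{-1}d\\&=\max_{x\in\mathbb R^T}\Big\{2d^\top x-x^\top Vx-\sum_{k=1}^T\frac{x_k^2}{s_{T-k}}\Big\}.\end{aligned} \tag{12}$$

The second form shows that $\Lambda_T$ is nondecreasing in each argument.

**Theorem 2**

Define $\Gamma_0=0$ and

$$\Gamma_T=\Lambda_T\big(s(\Gamma_{T-1}),\dots,s(\Gamma_0)\big). \tag{13}$$

Every dynamics satisfies $\gamma_T\le\Gamma_T$. There is one sequence of Lipschitz rules, with $t$ signals in iteration $t$, for which $\gamma_T=\Gamma_T$ for all $T$. Hence the best limiting similarity after $T$ iterations is exactly $q(\Gamma_T)$, for every reflexivity.

We need two lemmas.

**Lemma 3**

For $n,n'\in\mathcal N$ and any polynomial $p$,
$$\langle n,p(M)n'\rangle=\langle n,n'\rangle\int p\,d\nu_0,\qquad\langle\xi,p(F)\xi\rangle=\int p\,d\nu_1.$$

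**Proof:**

The spaces $\ell_{i_1}\cdots\ell_{i_k}\mathcal N$ are mutually orthogonal for distinct words $(i_1,\dots,i_k)$, including the empty word. So each unit vector $n\in\mathcal N$ is the vacuum of a copy of the full Fock space with creation operators $\ell_1,\ell_2$, and orthogonal vectors generate orthogonal copies.

In the vacuum state, $\kappa(\ell_1+\ell_1^*)+\ell_1\ell_1^*$ and $\sigma(\ell_2+\ell_2^*)$ are free. Their free cumulants are $(0,\kappa^2,\kappa^2,\dots)$ and $(0,\sigma^2,0,\dots)$ respectively [12, Lectures 7 and 13]. This gives the first identity. The second follows from the resolvent formula for the rank-one perturbation $F=M+S$. $\square$

The vector $M^kn$ has a nonzero component on words of length $k$ and none on longer words. Thus $\nu_0$ has infinite support, and all the $p_k$ exist.

**Lemma 4**

Let $\mathcal N_0,\dots,\mathcal N_T$ be any closed subspaces of $\mathcal N$. Suppose that the projection $e_t$ of $\xi$ on $\mathcal N_t$ has $\|e_t\|^2=s_t/(1+s_t)$, with $0<s_t<\infty$. Then

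$$\min_{n_k\in\mathcal N_{T-k}}\Big\|\xi-\sum_{k=0}^Tp_k(F)n_k\Big\|^2=\frac1{1+s_T+\Lambda_T(s_{T-1},\dots,s_0)}. \tag{14}$$

The minimum is attained at $n_k=x_ke_{T-k}/\|e_{T-k}\|^2$, where the direction of $(x_1,\dots,x_T)$ does not depend on $s_T$.

**Proof:**

Write $n_k=x_k\xi+n_k'$ with $n_k'\in\mathcal N$ orthogonal to $\xi$. By Lemma 3, $M^jn_k'$ is orthogonal to every $M^i\xi$. Hence $p_k(F)n_k'=p_k(M)n_k'$, and this vector is orthogonal to every $F^i\xi$. By Lemma 3 again, these vectors are orthogonal for different $k$ and have norms $\|n_k'\|$. The squared distance is therefore

$$\int\Big(1-\sum_{k=0}^Tx_kp_k\Big)^2d\nu_1+\sum_{k=0}^T\|n_k'\|^2. \tag{15}$$

Since $x_k=\langle n_k,e_{T-k}\rangle$, the Cauchy–Schwarz inequality gives $\|n_k'\|^2\ge x_k^2/s_{T-k}$, with equality for multiples of $e_{T-k}$.

It remains to minimize $(1-\tilde d^\top x)^2+x^\top Ax$ over $x=(x_0,\dots,x_T)$. Here $\tilde d=(1,d)$, and $A$ is block diagonal, with blocks $1/s_T$ and the matrix inverted in (12). The minimum is $1/(1+\tilde d^\top A^{-1}\tilde d)$, attained at a multiple of $A^{-1}\tilde d$. $\square$

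**Proof of Theorem 2:**

For any dynamics, we claim that

$$L^2(\mathcal F_t)\subset\mathcal K_t:=\sum_{k=0}^tF^k\mathcal N_{t-k}=\sum_{k=0}^tp_k(F)\mathcal N_{t-k}. \tag{16}$$

The two sums agree because the spaces $\mathcal N_t$ increase with $t$. For $t=0$ we have $L^2(\mathcal F_0)=\mathcal N_0$. If the claim holds for $t-1$, then for $t(k)\le t$,
$$y_k=Fu_k-(Bu)_k\in F\mathcal K_{t-1}+\mathcal K_{t-1}\subset\mathcal K_t.$$
By Lemma 1(ii), these $y_k$ and $\mathcal N_t$ span $L^2(\mathcal F_t)$. This proves (16).

In particular $\tanh g_T\in\mathcal K_T$. So $v(\gamma_T)$ is at least the minimum (14), with $s_t=s(\gamma_t)$. But $1/v(\gamma_T)=1+s(\gamma_T)+\gamma_T$. The terms $s(\gamma_T)$ cancel, leaving
$$\gamma_T\le\Lambda_T\big(s(\gamma_{T-1}),\dots,s(\gamma_0)\big).$$
Monotonicity of $s$ and $\Lambda_T$ now gives $\gamma_T\le\Gamma_T$ by induction.

For the converse, let the neuron send $e_{t-1}$ in iteration $t$, and also relay each field it received in iteration $t-1$. These are $t$ signals, and they are Lipschitz by (4). Then $F^ke_j$ is $\mathcal F_T$-measurable whenever $k+j\le T$. Hence so is the minimizing sum in (14), and $v(\gamma_T)$ is at most that minimum. The last displayed inequality is thus an equality for every $T$. $\square$

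Information accumulates along the optimal dynamics, so $\Gamma_T$ is nondecreasing. Denote its limit by $\Gamma_\infty$.

**Corollary 1**

If $c<1$, then $\Gamma_\infty$ is the smallest nonnegative solution of

$$v(\gamma)=\int\frac{\nu_0(dx)}{s(\gamma)+|1-G(x+i0)|^2}. \tag{17}$$

**Proof:**

By (10), $\Gamma_\infty$ is finite. Let $\Lambda(s)$ be the increasing limit of $\Lambda_T(s,\dots,s)$. Monotonicity gives $\Gamma_\infty\le\Lambda(s(\Gamma_\infty))$. For the reverse inequality, restrict the maximum in (12) to the first $j$ coordinates, let $T\to\infty$, and then let $j\to\infty$. By induction, every solution of $\gamma=\Lambda(s(\gamma))$ bounds every $\Gamma_T$. So $\Gamma_\infty$ is the smallest solution.

The proof of Lemma 4 shows that
$$\frac1{1+s+\Lambda(s)}=\inf_p\Big\{\int(1-p)^2d\nu_1+\frac1s\int p^2d\nu_0\Big\},$$
the infimum being over polynomials. These are dense in $L^2(\nu_0+\nu_1)$, so we may minimize pointwise. A free convolution with a nondegenerate semicircle law has a density [13]; call that of $\nu_0$ $\psi$. By Stieltjes inversion, the absolutely continuous part of $\nu_1$ has density $\psi/|1-G(x+i0)|^2$. On the singular part take $p=1$. The infimum is therefore $\int(s+|1-G(x+i0)|^2)^{-1}\nu_0(dx)$, and (3) turns $\gamma=\Lambda(s(\gamma))$ into (17). $\square$

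## 5 On signalling and activation

We first extend the slanted sigmoid of [2] to any number of iterations.

**Theorem 3**

For every single-channel dynamics there is another, denoted by primes, with $\gamma_t'\ge\gamma_t$ for all $t\le T$, whose only signal in iteration $t$ is a linear combination of
$$\tanh g_0',\dots,\tanh g_{t-1}'\quad\text{and}\quad f_1',\dots,f_{t-1}'.$$

**Proof:**

Put $a_t=\|e_t\|^2$. For $i\le j$ we have $\langle e_i,e_j\rangle=\langle e_i,\xi\rangle=a_i$. Hence $\xi\mapsto1$, $e_t\mapsto1_{[0,a_t]}$ defines an isometry from the span of $\xi,e_0,\dots,e_T$ into $L^2[0,1]$. Extend it by zero on the orthogonal complement to a contraction $U$ on $\mathcal N$. An element of $\mathcal N_j$ is orthogonal to $\xi-e_i$ for all $i\ge j$, so its image is supported in $[0,a_j]$.

Suppose that the new dynamics has been built through iteration $t\ge0$, with $\gamma_j'\ge\gamma_j$, and hence $a_j'\ge a_j$, for $j\le t$. Define $U_t'$ in the same way from $\xi,e_0',\dots,e_t'$, and put $R_t=(U_t')^*U$. This is a contraction of $\mathcal N$ with $R_t\xi=R_t^*\xi=\xi$.

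The map $(U_t')^*$ averages a function over the intervals between $0,a_0',\dots,a_t',1$. It uses these averages as the coefficients of $e_0',e_1'-e_0',\dots,\xi-e_t'$. Therefore, on $\mathcal N_j$ with $j\le t$, the map $R_t$ agrees with $R_j$ and takes values in the span of $e_0',\dots,e_j'$.

Extend $R_t$ linearly by
$$R_t\,\ell_{i_1}\cdots\ell_{i_k}n=\ell_{i_1}\cdots\ell_{i_k}R_tn.$$
Distinct words give orthogonal spaces, so the extension is a contraction. It commutes with $\ell_i$, $\ell_i^*$ and $S$. Define the next signal by $u_{t+1}'=R_tu_{t+1}$.

By (16), $u_j$ is a finite sum of words applied to $\mathcal N_{j-1}+\mathbb R\xi$. Hence for $j\le t+1$,
$$R_tu_j=R_{j-1}u_j=u_j',\qquad y_j'=(S+Z)u_j'=R_ty_j.$$
By Lemma 1(ii), $u_{t+1}'$ is a linear combination of $e_0',\dots,e_t'$ and $y_1',\dots,y_t'$. By (4), (7) and induction it has the required form, whatever the value of $r$.

Finally, $R_tL_{t+1}$ is a linear combination of $y_1',\dots,y_{t+1}'$. It equals $\gamma_{t+1}\xi$ plus an element of $\mathcal G$ of variance at most $\gamma_{t+1}$. By (5), $\gamma_{t+1}'\ge\gamma_{t+1}$. $\square$

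We turn to low activity. Call a single-channel dynamics *$\eta$-spiking* if its signals take only the values $0$ and $1$, and $Eu_t\le\eta$ for all $t$.

**Theorem 4**

For every $\eta>0$, the supremum of the limiting similarity over all $\eta$-spiking dynamics, of all finite lengths, is $q(\Gamma_\infty)$, where $q(\infty)=1$.

**Proof:**

Theorem 2 gives the upper bound. Let $\mathcal A\subset H$ consist of all Lipschitz functions of $X$, $\omega$ and the limiting fields of some $\eta$-spiking dynamics. Two such dynamics can be run in succession. This does not change their limiting fields, since $F$ is a fixed operator. Hence $\mathcal A$, and also its closure $\bar{\mathcal A}$, is closed under Lipschitz functions of finitely many elements.

Any $u\in\mathcal A$ can be approximated in $H$ by linear combinations of indicators $1\{u\in A,\ \omega^{(1)}\in A'\}$. Here $A$ is an interval whose endpoints are not atoms of $u$, $\omega^{(1)}$ is the first coordinate of $\omega$, and $A'$ is an interval of length at most $\eta$. Each indicator is a permitted $\eta$-spiking signal. Sending them one at a time shows that $Fu\in\bar{\mathcal A}$. Since $F$ is bounded, $F\bar{\mathcal A}\subset\bar{\mathcal A}$.

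It follows that $\bar{\mathcal A}$ contains the estimate $\tanh g_T$ of the optimal dynamics of Theorem 2. So for each $\delta>0$, some $\eta$-spiking dynamics ends with a ratio $\gamma$ satisfying $v(\gamma)<v(\Gamma_T)+\delta$. As $v$ is strictly decreasing and $T$ is arbitrary, the result follows. $\square$

## 6 Some specific cases

### 6.1 Two iterations

Put $\delta=\alpha+c(1-c)$. The monic orthogonal polynomials of $\nu_0$ of degrees one and two are $x$ and $x^2-cx-\alpha$, with squared norms $\alpha$ and $\alpha\delta$. We have $F\xi=\xi+M\xi$ and $F^2\xi=\xi+M\xi+M^2\xi$. So under $\nu_1$ these polynomials have means $1$ and $1-c$, variances $\alpha$ and $\alpha(1+\delta)$, and covariance $\alpha$. Hence $\Gamma_1=\epsilon^2/\alpha$ and

$$\Lambda_2(s_1,s_0)=\frac{c^2+\Delta+(1-c)^2/s_1}{\alpha\,\big(\Delta+(1+\Delta)/s_1\big)},\qquad\Delta=\delta\Big(1+\frac1{s_0}\Big). \tag{18}$$

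Taking $s_1=s(\epsilon^2/\alpha)$ and $\Delta=\delta/\epsilon^2$ gives $\Gamma_2$.

A single channel attains $\Gamma_2$. The minimizing sum in Lemma 4 is a combination of $e_2$, $e_0$, $Fe_0$ and $Fu$, where $u$ is a combination of $e_1$ and $Fe_0$ that can be chosen independently of $s_2$. It suffices to send $e_0$ and then $u$. The latter is a slanted sigmoid, as in [2].

### 6.2 Partial connectivity and low load

By (2), $-\log(1-q(\gamma))\sim\gamma/2$ as $\gamma\to\infty$. The following limits therefore determine the best error exponents at low load.

**Corollary 2**

Fix $\epsilon$ and $0<c<1$. As $\alpha\to0$,

$$\alpha\Gamma_2\to1+\frac{\epsilon^2c}{1-c},\qquad\alpha\Gamma_T\to1+\frac c{1-c}\quad(3\le T\le\infty). \tag{19}$$

The second limit is attained by three single-channel iterations.

**Proof:**

By Lemma 1(iv), $s_1=s(\epsilon^2/\alpha)\to\infty$. The first limit then follows from (18).

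Now send $e_0$, $e_1$ and $Fe_1$ in turn. Apply Lemma 4, with $T=2$, to the three spaces $\mathcal N_1,\mathcal N_1,\mathcal N_3$ of this dynamics. The minimizing sum is $\mathcal F_3$-measurable, so $\gamma_3\ge\Lambda_2(s_1,s_1)$. By (18), $\alpha\Lambda_2(s_1,s_1)\to1/(1-c)$. This matches the ceiling (10). $\square$

### 6.3 Full connectivity

**Corollary 3**

Let $c=1$. Then

$$\Gamma_{t+1}=\frac{\varphi(\Gamma_t)}\alpha,\qquad\varphi(\gamma)=1+\gamma-(1+\gamma)^2v(\gamma). \tag{20}$$

These values are attained by sending the single signal $\zeta_t=(1+\gamma_t)\tanh g_t-L_t$ in iteration $t+1$. The similarity $q(\Gamma_T)$ tends to $1$ if and only if $\varphi(\gamma)>\alpha\gamma$ for all $\gamma\ge0$. For $\epsilon\ge0.96$, this holds if and only if $\alpha\le1$.

**Proof:**

Consider any dynamics. Since $\sigma=0$, we have $(\mathrm{Id}-D)z=\kappa\ell_1u$. Also, $\langle z_l,L_t-\gamma_t\xi\rangle=b_l$ for $t(l)\le t$. Hence for $t(k)\le t+1$,
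$$\big((\mathrm{Id}-D)b\big)_k=\langle u_k,(1+\gamma_t)\xi-L_t\rangle=\langle u_k,\zeta_t\rangle.$$
By (5), $\alpha\gamma_{t+1}$ is the squared norm of the projection of $\zeta_t$ on the span of these signals. It is at most $\|\zeta_t\|^2=\varphi(\gamma_t)$, with equality if $\zeta_t$ is sent. The function $\varphi$ is increasing, because $1/\varphi=1/(1+\gamma)+1/s(\gamma)$. Thus the signals $\zeta_t$ are optimal at all times, which proves (20).

The iterates of the continuous increasing map $\varphi/\alpha$, started at $0$, diverge exactly when it has no fixed point. Since $\varphi(0)=\epsilon^2>0$, this is the stated condition. It fails for $\alpha>1$, because $\varphi(\gamma)\le1+\gamma$. For $\epsilon\ge0.96$, Lemma 1(iv) gives
$$(1+\gamma)^2v(\gamma)\le0.28\cdot16\exp(-3/2)<1,$$
so $\varphi(\gamma)>\gamma$ for all $\gamma$. $\square$

For comparison, the predicted capacities are about $0.138N$ for Hopfield dynamics and $0.36N$ for the non-monotonic dynamics studied in [7].

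## 7 Discussion

Two observations of [1] hold at all times: the history of a neuron is worth one Gaussian observation, and reflexivity affects only the calibration of the rules. Connectivity, in contrast, has a lasting effect. For $c<1$ the ceiling (10) leaves a positive fraction of errors, while for $c=1$ and a good cue that fraction can be made arbitrarily small up to $m=N$.

The results have three limitations. First, $N$ tends to infinity before $T$, so they concern the fraction of errors and not exact recovery. Second, Theorem 4 does not bound the number of iterations that low activity requires. Third, for $c<1$ and finite $T\ge3$ we have no closed form for the best single-channel performance. It is at most $q(\Gamma_T)$, has the same limit as $T\to\infty$, and is a supremum over $T^2$ coefficients by Theorem 3. We do not claim that it equals $q(\Gamma_T)$.

## Appendix A: Proof of Lemma 2

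We expand polynomial dynamics over trees and then approximate, following the strategy of [14]. For cactus diagrams in the analysis of such iterations, see [15]. Write $J=(W^*_{ij}I_{ij}/K)$ and $J^0=(W_{ij}I_{ij}/K)$. Call $(\xi_i,X_i,\omega_i)$ the *seed* of neuron $i$.

**Lemma 5**

The operator norm $\|J^0\|$ is bounded in probability, and $\|J-J^0-\xi\xi^\top/N\|\to0$ in probability.

**Proof:**

By Latała's theorem [16], the expected norm of a matrix $A$ with independent centered entries is at most a universal constant times
$$\max_i\Big(\sum_jEA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EA_{ij}^4\Big)^{1/4}.$$
Applied to $(\xi_i^\mu)$, this gives $\|W\|=O_P(N)$.

Apply it next, given the memories, to the two triangular halves of $((I_{ij}-c)W_{ij})$. Since $\sum_jW_{ij}^2\le\|W\|^2$ and $EW_{ij}^4\le3m^2$, this matrix has norm $O_P(N)$. In the same way, $((I_{ij}-c)\xi_i\xi_j)$ has norm $O_P(\sqrt N)$. Divide by $K=cN$. $\square$

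An *expression* is built from constants and seed coordinates by sums, products and a linear symbol $\mathsf M$. It has a value $\chi^N\in\mathbb R^N$, with $\mathsf M=J^0$ and coordinatewise products. It also has a value $\chi\in H$, with $\mathsf M=M_\rho$.

Let $\chi_1,\chi_2,\dots$ be the successive arguments of $\mathsf M$ in a finite family of expressions. The computation (9), which does not use Lemma 2, gives constants $B_{kl}$ such that the expression $\mathsf M\chi_k-\sum_{l<k}B_{kl}\chi_l$ has the value $Z\chi_k\in\mathcal G$. Thus the family consists of polynomials in the seed and in finitely many expressions with values in $\mathcal G$. In particular, all values have all moments.

**Lemma 6**

For every expression, $N^{-1}\sum_i\chi_i^N\to E\chi$ in probability.

**Proof:**

By linearity it suffices to treat averages of the form

$$\frac1N\sum_{(i_x)}\ \prod_x\pi_x(\text{seed of }i_x)\prod_{x\to x'}J^0_{i_xi_{x'}}. \tag{21}$$

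Here $x$ ranges over the vertices of a rooted tree with $n$ edges, directed away from the root, and the $\pi_x$ are monomials.

*Step 1: the limit of (21).* Expand each $W_{ij}$ by placing a memory label $\mu$ in the middle of its edge. The normalization becomes $N^{-1-n}$, and the summands are bounded. A summand has nonzero mean only if every pair $(i,\mu)$ occurs an even number of times among the $2n$ half-edges. There are then at most $n$ distinct pairs. They form a connected graph, so there are at most $n+1$ distinct neuron and memory labels. Only the case of equality contributes to the limit. In that case the distinct pairs form a tree, and each occurs exactly twice.

The edges with a given label $\mu$ then form a 2-regular multigraph on neuron labels. It is connected, since otherwise giving each component its own label would produce more than $n+1$ labels with the same number of pairs. So it is a cycle, and it is not a loop because $I_{ii}=0$.

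Thus, identifying vertices with equal neuron labels turns the tree into a loopless *cactus*: a connected multigraph in which each edge lies on exactly one cycle, a double edge counting as a cycle. Conversely, every partition of the vertices with such a quotient arises from exactly one pattern of labels.

Distinct cycles involve distinct pairs of neurons. Each cycle contributes $m/N\to\kappa^2$ for the choice of its label, times the mean of its product of factors $I_{ij}/c$. That mean is $1$ for length at least three, $1/c$ for two parallel edges, and $r/c$ for two opposite edges. The expectation of (21) therefore tends to

$$\sum_{\text{loopless cactus partitions}}\ \prod_{\text{blocks}}E\Big(\prod_{x\in\text{block}}\pi_x\Big)\prod_{\text{cycles}}\text{weight}, \tag{22}$$

where the three weights are $\kappa^2$, $\kappa^2+\sigma^2$ and $\kappa^2+\rho\sigma^2$.

For the second moment take two copies of the tree. If they share a label, the same count allows at most $2n+1$ labels, against a normalization $N^{-2-2n}$. If they share none, the mean factorizes. So the variance tends to zero.

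*Step 2: a Gaussian matrix with the same limit.* It remains to show that (22) equals $E\chi$. For fixed $\sigma$ and $\rho$, both are polynomials in $\kappa$; for $E\chi$, expand each $M_\rho$ by (6). We may therefore assume that $\kappa^2=k$ is a positive integer.

Take independent $N\times N$ matrices $A_0,\dots,A_k$ with independent centered normal entries of variance $1/N$. Choose $\lambda,\lambda'$ with $\lambda^2+\lambda'^2=1$ and $2\lambda\lambda'=\rho$, and put
$$\tilde J=\sum_{j=1}^kA_j^\top A_j-k\,\mathrm{Id}+\sigma(\lambda A_0+\lambda'A_0^\top).$$

Replace $J^0$ by $\tilde J$ in (21), and colour each edge by one of these three terms. Subdivide edges of the first colour by one of the $kN$ row labels, and contract edges of the second. As in Step 1, only labellings that cover a tree exactly twice survive. They give cacti with single-coloured cycles:

- cycles of the first colour, of any length including one, with weight $k$;
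- loops of the second colour, with weight $-k$;
- double edges of the third colour, with weight $\sigma^2$ if parallel and $\rho\sigma^2$ if opposite.

On summing over colours, the loops cancel. The variance vanishes as before, so the limit in probability is again (22).

*Step 3: the Gaussian limit.* We use Yang's master theorem [17, Theorem 2.10]. Consider finitely many vectors generated from independent standard normal vectors by polynomially bounded coordinatewise functions and by multiplications by the $A_j$ and $A_j^\top$. The theorem states that their coordinate averages converge almost surely to the expectations of scalar variables, defined as follows. Coordinatewise functions act directly on the scalar variables. If $A$ is one of the matrices or transposes, then
$$Ax\ \longmapsto\ \hat A(x)+\sum_yy\;E\frac{\partial x}{\partial\widehat{A^\top}(y)},$$
where $y$ ranges over the earlier arguments of $A^\top$. Each family $\hat A(\cdot)$ is centered Gaussian, with $E\hat A(x)\hat A(x')=Exx'$. The families are independent of each other and of the initial variables, a transpose counting as a different matrix.

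The seeds can be generated as bounded functions of normal variables. Put
$$\ell_1(w)=k^{-1/2}\sum_{j=1}^k\widehat{A_j^\top}\big(\hat A_j(w)\big),\qquad\ell_2(u)=\lambda\hat A_0(u)+\lambda'\widehat{A_0^\top}(u).$$
These are independent Gaussian families with the same covariances as our two isometries. For a polynomial $u$ in the seed and earlier variables $\ell_i(w)$, put $\ell_i^*u=\sum_ww\,E[\partial u/\partial\ell_i(w)]$. By Gaussian integration by parts, this is also the formula for the adjoint in $H$.

Now let $w=u+\kappa^{-1}\ell_1^*u$. Inductively, the rule gives $A_ju\mapsto\hat A_j(w)$ for $j\ge1$, and then
$$\sum_{j=1}^kA_j^\top A_ju\mapsto\kappa\ell_1(w)+kw,\qquad(\lambda A_0+\lambda'A_0^\top)u\mapsto\ell_2(u)+\rho\,\ell_2^*u.$$
Thus $\tilde Ju\mapsto M_\rho u$, and (22) equals $E\chi$. $\square$

**Proof of Lemma 2:**

Write $\|x\|_N^2=N^{-1}\sum x_i^2$. Say that random vectors $x^N$ *track* $x\in H$ if $x$ is in the closure of the values of expressions and
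$$\|x^N-\chi^N\|_N\to\|x-\chi\|\quad\text{in probability, for every expression.}$$
By Lemma 6, $\chi^N$ tracks $\chi$. The triangle inequality gives an approximation principle: $x^N$ tracks $x$ whenever there are $x_j^N$ tracking $x_j$, with $x_j\to x$ and
$$\lim_j\limsup_N\Pr(\|x^N-x_j^N\|_N>\delta)=0\quad\text{for all }\delta>0.$$

If $x^N$ tracks $x$, then $Jx^N$ tracks $F_\rho x$. To see this, take expressions with $\chi_j\to x$, and use Lemma 5 with the approximating expressions $\mathsf M\chi_j+\langle\xi,\chi_j\rangle\xi$.

Next, let finitely many vectors $f^N$ track $f$. We claim that their empirical law, jointly with the seeds, converges weakly and with second moments, in probability. By approximation it suffices to check this for expressions. These are polynomials in the seed and in expressions with values in $\mathcal G$. The limiting joint law of the latter variables is that of a bounded vector and an independent normal vector, so it is determined by its moments. Lemma 6 and the method of moments prove the claim.

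Let $h$ be a bounded Lipschitz function of the seed and $f$. Approximating $f$ by expressions, we approximate $h$ by a bounded continuous function of the seed and finitely many expressions with values in $\mathcal G$. Polynomials are dense in $L^2$ of their joint law. The empirical distance to any such polynomial converges to the $L^2$ distance, because all empirical moments converge. By the approximation principle, $h$ preserves tracking.

Finally, let $h$ grow at most linearly and be continuous almost everywhere under the limiting law. Approximate it in $L^2$ by bounded Lipschitz functions $h'$. Each $(h-h')^2$ is almost everywhere continuous with at most quadratic growth, so its empirical mean converges to its expectation. Hence $h$ also preserves tracking.

By induction along (1), the signals and fields track $u_k$ and $f_k$, and their empirical law converges. $\square$
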